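# Fully First-Order Contextual Stochastic Bilevel Optimization without Lower-Level Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The known $\widetilde{\mathcal O}(\epsilon^{-4})$ guarantees for general contextual stochastic bilevel optimization (CSBO) require a strongly convex lower level. We prove the same rate, using only stochastic gradients, for nonconvex lower levels with quadratic growth. The lower level may have spurious local minima and manifolds of solutions, among which the upper-level objective selects under a local Polyak–Łojasiewicz condition. The selected solution may jump as the upper-level variable moves, so every context may have a nondifferentiable objective. We only ask that near-ties in the selection be unlikely over the context. Given $m$ starting points, one of which lies within a constant radius of a selected solution, our method finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(m\epsilon^{-4})$ expected samples and gradients. The strongly convex setting is a special case with $m=1$. The exponent four is optimal for our class. If the gradient noise merely has bounded variance, the method needs $\widetilde{\mathcal O}(m\epsilon^{-6})$ samples.

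## 1 Introduction

In CSBO (Hu et al., 2023), one upper-level decision $x$ is shared by a population of lower-level problems indexed by a random context $\xi$. Write $\bar f(x,y;\xi)=\mathbb E_{\eta|\xi}[f(x,y;\eta,\xi)]$ and $\bar g(x,y;\xi)=\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)]$. When lower-level solutions need not be unique, the optimistic problem is

$$
\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_\xi[\phi(x;\xi)],\qquad
\phi(x;\xi):=\min_{y\in Y(x;\xi)}\bar f(x,y;\xi),\qquad
Y(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\bar g(x,y;\xi).\tag{1}
$$

The distributions $\mathbb P_\xi$ and $\mathbb P_{\eta|\xi}$ are accessible only by sampling, and there may be uncountably many contexts.

For strongly convex $g$, Hu et al. (2023) reached $\epsilon$-stationarity at cost $\widetilde{\mathcal O}(\epsilon^{-4})$ with Hessians and random truncated multilevel Monte Carlo (RT-MLMC). Anonymous (2026, Theorem 3.2) obtained this rate with gradients alone. That theorem assumes that every sample of $g$ is strongly convex and has a Lipschitz Hessian. It thereby excludes singular least-squares problems, and any model in which a symmetry produces several solutions.

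Removing strong convexity creates two difficulties. First, the analysis of Anonymous (2026) rests on the contraction of two coupled inner loops, which fails along a manifold of minimizers. Second, $\phi(\cdot;\xi)$ can have a kink wherever the best point of $Y(x;\xi)$ jumps. Near a kink, a small sampling error can change the hypergradient by a constant. For a single context this makes $F$ nonsmooth (Masiha et al., 2026). We show that averaging over contexts can restore both smoothness and the $\epsilon^{-4}$ rate.

Our contributions are the following.

- We prove an $\widetilde{\mathcal O}(m\epsilon^{-4})$ bound for (1) with no convexity, no uniqueness of lower-level solutions, and no differentiability of $\phi(\cdot;\xi)$ (Theorem 3.1). Here $m$ is the number of starting points. The case $m=1$ contains the complexity statement of Anonymous (2026, Theorem 3.2).
- We construct a hypergradient estimator with mean-square error $\mathcal O(r^2)$ and expected cost $\widetilde{\mathcal O}(mr^{-2})$, despite the kinks (Lemma 3.1). It spends extra samples only on contexts that are close to a tie.
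- We impose Hessian regularity only on $\bar g$. The rate is $\widetilde{\mathcal O}(m\epsilon^{-(6-2\alpha)})$ for gradient noise that is $\alpha$-Hölder in mean square, where $0\le\alpha\le1$.
- We give an $\Omega(m+\epsilon^{-4})$ lower bound for our class (Proposition 3.1).

### 1.1 Related Work

Besides the two CSBO papers above, Bouscary et al. (2026) reduce CSBO to ordinary stochastic bilevel optimization (SBO) under analyticity assumptions. Thoma et al. (2024) treat lower levels that are Markov decision processes. We know of no earlier rate for general CSBO with a nonconvex lower level.

For strongly convex SBO, Kwon et al. (2024a) give first-order rates $\epsilon^{-6}$ under bounded variance and $\epsilon^{-4}$ under mean-square smoothness. Gu et al. (2026) prove an $\Omega(\epsilon^{-6})$ lower bound in the first model.

For nonconvex SBO, a common hypothesis is that $\bar g+\tau\bar f$ satisfies a Polyak–Łojasiewicz (PL) inequality, or an error bound, uniformly for small $\tau\ge0$. Under it, Kwon et al. (2024b) obtain the exponents seven and five in the two noise models, and Chen et al. (2024) lower the first to six. This hypothesis makes the selection in (1) redundant (Masiha et al., 2025).

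Masiha et al. (2026) is the closest work with a nontrivial selection. It assumes a unique nondegenerate selected point for every $x$ and uses Hessian-vector products. It needs $\mathrm{poly}(\epsilon^{-k})$ queries on a $k$-dimensional solution manifold. Our exponent under mean-square smoothness is four, for every $k$ and with ties allowed. The hypotheses are not nested: these works have one context and do not use our Assumption 2.3, and Kwon et al. (2024b) allow constraints.

We use several existing ideas.

- The pseudoinverse hypergradient appears in Kwon et al. (2024b), Chen et al. (2024) and Masiha et al. (2026).
- Computing its multiplier by least squares follows Xiao et al. (2023). Yang et al. (2023) replace Hessian products by gradient differences.
- Alternating tangential and restoring steps goes back to Rosen (1961).
- Our margin condition has the form used by Mammen & Tsybakov (1999).
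- Sampling adaptively near a discontinuity comes from nested risk estimation (Broadie et al., 2011; Giles & Haji-Ali, 2019).
- The outer loop is the RT-MLMC scheme of Hu et al. (2021; 2023).

### 1.2 Preliminaries and Notation

Norms are Euclidean or spectral. Subscripts $1$ and $2$ denote differentiation in $x$ and $y$. We write $H^\dagger$ for the pseudoinverse, and $(0,w)$ for the vector with $x$-block $0$ and $y$-block $w$. Constants in $\mathcal O(\cdot)$ depend only on the parameters $L,\mu,\sigma,b,R,\Lambda,D,\Delta_F$ below. In particular, they do not depend on $m$, $d_x$ or $d_y$. The notation $\widetilde{\mathcal O}(\cdot)$ also hides logarithms of $m$ and of the inverse accuracy. We drop fixed arguments $x$ and $\xi$. All functions of $\xi$ are assumed measurable, and $\phi(x;\cdot)$ is assumed integrable.

## 2 Algorithms

### 2.1 Assumptions and Aims

An *oracle call* draws one $\eta\sim\mathbb P_{\eta|\xi}$ and returns the sample gradients of $f$ and $g$ at up to two points. The sample gradients may be any random vector fields satisfying the next assumption. Fix $L\ge1\ge\mu>0$ and put $\kappa=L/\mu$.

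**Assumption 2.1.** The following hold for every $\xi$.

(i) $\bar f$, $\nabla\bar f$, $\nabla\bar g$ and $\nabla^2\bar g$ are $L$-Lipschitz in $(x,y)$.

(ii) Given $\xi$, the sample gradients are unbiased and have variance at most $\sigma^2$.

(iii) For a fixed $\alpha\in[0,1]$, the noise $\zeta=\nabla g-\nabla\bar g$ satisfies
$$\mathbb E_{\eta|\xi}\|\zeta(x,y)-\zeta(x,y')\|^2\le\sigma^2\|y-y'\|^{2\alpha}.$$

(iv) The initial point satisfies $F(x_1)-\inf F\le\Delta_F$.

For $\alpha=0$, item (iii) follows from (ii) after doubling $\sigma$. For $\alpha=1$, it follows from samplewise smoothness.

At $y\in Y(x;\xi)$, let $H=\nabla^2_{22}\bar g$ and let $P$ be the orthogonal projector onto $\ker H$. Define

$$
w^\star=-H^\dagger\nabla_2\bar f,\qquad (h,p)=\nabla\bar f+\nabla^2\bar g\,(0,w^\star).\tag{2}
$$

Thus $h=\nabla_1\bar f-\nabla^2_{12}\bar g\,H^\dagger\nabla_2\bar f$ is the candidate hypergradient, and $p=P\nabla_2\bar f$ is the gradient of $\bar f$ along $Y$. Put $g^\star=\min_y\bar g$ and $\Delta(y)=\bar f(y)-\phi$. The set of selected solutions is $S=\{y\in Y:\Delta(y)=0\}$.

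**Assumption 2.2.** There are $b,R,\Lambda>0$ such that $Y$ and $S$ are nonempty and the following hold for all $x$ and $\xi$.

(i) *Quadratic growth:* $\bar g(y)-g^\star\ge\frac\mu2\operatorname{dist}(y,Y)^2$ for all $y$.

(ii) *Lower-level basin:* $\|\nabla_2\bar g(y)\|^2\ge2\mu(\bar g(y)-g^\star)$ whenever $\bar g(y)-g^\star\le b$.

(iii) *Selection basin:* $\|p(y)\|^2\ge2\mu\Delta(y)$ for $y\in Y$ with $\operatorname{dist}(y,S)\le R$.

(iv) *Margin:* let $\gamma(x;\xi)=\inf\{\Delta(y):y\in Y,\ \operatorname{dist}(y,S)>R\}$, with $\inf\emptyset=\infty$. Then $\mathbb P_\xi(\gamma(x;\xi)\le t)\le\Lambda t$ for all $t>0$.

Item (ii) follows from (i) for small $b$, after dividing $\mu$ by four. We list it to take advantage of larger basins. Item (iv) holds if $\gamma$ is bounded away from zero. It also holds if $\gamma$ has a uniformly bounded density, in which case arbitrarily close ties may occur.

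**Assumption 2.3.** For each $(x,\xi)$ we are given points $y^1,\dots,y^m$ with mutual distances at most $D$. At least one of them, whose index is unknown, satisfies

$$
\operatorname{dist}(y^i,S)\le\varrho:=\min\Big\{\sqrt{b/(2L)},\ R/(64\kappa^{5/2})\Big\}.
$$

We seek an *$\epsilon$-stationary point*, that is, a random $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Lemma A.4 shows that $\nabla F$ exists. The next result, proved in Appendix A.7, describes the scope of the assumptions.

**Proposition 2.1.** Under Assumption 2.1, Assumptions 2.2 and 2.3 hold in each of the following cases.

(a) $\bar g$ is $\mu$-strongly convex in $y$, and a point with uniformly bounded gap $\bar g-g^\star$ is given. Here $m=1$.

(b) As in (a), with strong convexity replaced by the global $\mu$-PL inequality in $y$ for $\bar g+\tau\bar f$, for all small $\tau\ge0$. Here $m=1$.

(c) Items (i), (iii) and (iv) of Assumption 2.2 hold, and a ball of diameter $D$ meeting $S$ is given. Here $\mu$ is replaced by $\mu/4$, and $m\le(1+D/\varrho)^{d_y}$. If $Y$ is always a singleton, items (iii) and (iv) are automatic.

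Assumptions 2.1 and 2.2 of Anonymous (2026) imply our Assumption 2.1 with $\alpha=1$, together with case (a).

**Example 2.1.** Let $x,y\in\mathbb R$, $z=y-x$, $\xi\sim\mathrm{Unif}(-1,1)$, and

$$
\bar g=\tfrac12\big(\sqrt{1+z^2}-2\big)^2,\qquad \bar f=(\sin x+\xi)\sin\big(\pi z/(2\sqrt3)\big).
$$

Then $Y=\{x\pm\sqrt3\}$ and $\bar g\ge\frac16\operatorname{dist}(y,Y)^2$. With $R=1$, item (iii) is trivial and $\gamma=2|\sin x+\xi|$ almost surely. The assumptions therefore hold with $m=2$ and $\Lambda=1/2$. Every function $\phi(x;\xi)=-|\sin x+\xi|$ has kinks, whereas $F(x)=-(1+\sin^2x)/2$ is smooth. This is a contextual relative of Example 3.1 in Masiha et al. (2026).

### 2.2 The Basic Estimator

Fix $(x,\xi)$. The estimator uses the oracle through *requests*. We write $[A]_\rho$ for an estimate of $A$ with tolerance $\rho\le1$. There are three kinds.

| Requested quantity | Allowed error | Oracle calls |
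|---|---|---|
| $\nabla\bar f(y)$ or $\nabla_2\bar g(y)$ | $\rho$ | $\widetilde{\mathcal O}(\rho^{-2})$ |
| $\nabla^2\bar g(y)(0,v)$, or its $y$-block | $\rho\lVert v\rVert$ | $\widetilde{\mathcal O}(\rho^{-(4-2\alpha)})$ |
| $\bar f(y')-\bar f(y)$ or $\bar g(y')-\bar g(y)$, with $\lVert y'-y\rVert\le d$ | $\rho$ | $\widetilde{\mathcal O}((1+d)^4\rho^{-2})$ |

Appendix A.1 implements all three with sample gradients. Two subroutines are built from them.

**Restore$(z,t)$** returns a point near $Y$. Set $n=\lceil\kappa\log(e+8b/(\mu t^2))\rceil$. Apply $z\leftarrow z-L^{-1}[\nabla_2\bar g(z)]_{\mu t/(2n)}$ exactly $n$ times, and return $z$.

**Adjoint$(y,r)$** estimates $(h,p)$. Set $w_0=0$ and $I=\lceil\kappa^2\log(1/r)\rceil$. For $i=0,\dots,I$, compute

$$
(\tilde h_i,\tilde p_i)=[\nabla\bar f(y)]_r+[\nabla^2\bar g(y)(0,w_i)]_r,\qquad
w_{i+1}=w_i-L^{-2}[\nabla^2_{22}\bar g(y)\tilde p_i]_r .
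$$

Return $(\tilde h_I,\tilde p_I)$.

We use the constants

$$
\begin{gathered}
\beta=\frac{\min\{1,\sqrt{b/L}\}}{32L\kappa^3},\qquad \bar\Delta=\frac{\mu R^2}{256},\qquad c_1=\bar\Delta+\frac{128\kappa^3}{\beta^2\mu},\qquad c_2=\sqrt{2c_1/\beta}+32L\kappa^3,\\
c_3=32L\kappa^3+36\kappa^3c_2,\qquad c_4=1+L+c_1+10\kappa^{3/2}c_2+25L\kappa^4 .
\end{gathered}
$$

Fix $\bar r\in(0,1/4]$ such that every $r\in(0,\bar r]$ satisfies

$$
2r\le\varrho,\qquad 64r\lceil\kappa^2\log(1/r)\rceil\le1,\qquad128\kappa^3r^2\le\beta^2\mu\bar\Delta.\tag{3}
$$

---

**Algorithm 1** Adaptive hypergradient estimator $G(x,\xi,r)$, for $r\le\bar r$

1. Request $u_i=[\bar g(y^i)-\bar g(y^1)]_{\min\{1,b/16\}}$ for all $i$. Discard each $i$ with $u_i>\min_ju_j+b/2$.
2. For each remaining $i$:
   - Set $y=\mathrm{Restore}(y^i,r)$.
   - Repeat $J=\lceil2\log(1/r)/(\beta\mu)\rceil$ times: compute $(\hat h,\hat p)=\mathrm{Adjoint}(y,r)$ and set $y\leftarrow\mathrm{Restore}(y-\beta\hat p,r)$.
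   - Store $\hat y_i=y$ and $(\hat h_i,\hat p_i)=\mathrm{Adjoint}(\hat y_i,r)$.
3. Call $i$ a *finalist* if $\|\hat p_i\|\le c_2r$. If there is none, return $0$.
4. For $t=r,r/2,r/4,\dots$, while $t\ge r^2$:
   - For each finalist, request $v_i=[\bar f(\mathrm{Restore}(\hat y_i,t))-\bar f(y^1)]_t$.
   - Call a finalist a *leader* if $v_i\le\min_jv_j+3c_4t$.
   - If the vectors $\hat h_i$ of all leaders are pairwise within $2c_3r$, return one of them, projected onto the ball of radius $2L\kappa$ about $0$.
5. Return $0$.

---

Step 2 descends along the solution set from each starting point. Step 4 compares the resulting values with increasing precision, until the remaining ambiguity no longer affects the hypergradient. A round with $t<r$ costs $\widetilde{\mathcal O}(mt^{-2})$, but it is reached with probability only $\mathcal O(t)$. The algorithm never needs to know $\gamma(x;\xi)$.

### 2.3 The Accelerated Algorithm

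The outer loop randomizes the accuracy $r$, so most iterations are cheap. The levels share the context but use independent conditional samples.

---

**Algorithm 2** RT-MLMC method for problem (1)

**Input:** $x_1$, integers $N,K$, and a stepsize $a$. Put $r_n=2^{-n}\bar r$ and $\pi_n=3\cdot4^{-n}/(1-4^{-N})$.

For $k=1,\dots,K$:

1. Draw $\xi_k\sim\mathbb P_\xi$. Independently, draw $\nu\in\{1,\dots,N\}$ with probabilities $\pi_n$.
2. Compute $G_n=G(x_k,\xi_k,r_n)$ for $n\in\{0,\nu-1,\nu\}$.
3. Set $x_{k+1}=x_k-a\big(G_0+\pi_\nu^{-1}(G_\nu-G_{\nu-1})\big)$.

**Output:** $\hat x$ drawn uniformly from $x_1,\dots,x_K$.

---

## 3 Complexity Analysis

Lemma A.4 shows that, for each $x$ and almost every $\xi$, the vector $h$ takes a single value $h^\star(x;\xi)$ on $S(x;\xi)$, and that $\nabla F(x)=\mathbb E_\xi h^\star(x;\xi)$. The main estimate concerns Algorithm 1 and is proved in Appendix A.5.

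**Lemma 3.1.** Under Assumptions 2.1–2.3, there is a constant $c_5$ such that, for all $x$ and $r\le\bar r$,

$$
\mathbb E\|G(x,\xi,r)-h^\star(x;\xi)\|^2\le c_5r^2 .
$$

The expected number of oracle calls is $\widetilde{\mathcal O}(mr^{-(4-2\alpha)})$. Both expectations include $\xi\sim\mathbb P_\xi$.

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold, and let $\epsilon\in(0,1/2]$. With the parameters (11), Algorithm 2 outputs an $\epsilon$-stationary point of (1). It draws $K=\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ contexts. Its expected number of conditional samples and gradient evaluations is

$$
\widetilde{\mathcal O}\big(m\,\epsilon^{-(6-2\alpha)}\big).
$$

In particular, the complexity is $\widetilde{\mathcal O}(m\epsilon^{-4})$ when $\alpha=1$. The same bounds hold for the pessimistic problem, with a maximum over $Y$ in (1), if Assumptions 2.2 and 2.3 hold for $-\bar f$.

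The proof is in Appendix A.6. Combining the theorem with Proposition 2.1 gives the following.

**Corollary 3.1.** Let $\alpha=1$. The complexity is $\widetilde{\mathcal O}(\epsilon^{-4})$, independently of the dimensions, in cases (a) and (b) of Proposition 2.1. It is $e^{\mathcal O(d_y)}\widetilde{\mathcal O}(\epsilon^{-4})$ in case (c), where the lower level may have any number of saddles and spurious local minima.

**Proposition 3.1.** Consider randomized algorithms that return an $\epsilon$-stationary point on every instance of Assumptions 2.1–2.3 with $\alpha=1$ and suitable fixed constants. For small $\epsilon$, their worst-case expected number of oracle calls is $\Omega(m+\epsilon^{-4})$. In case (c) of Proposition 2.1, $\Omega(2^{d_y})$ calls are necessary.

The proof is in Appendix A.8. The $\epsilon^{-4}$ term is a reduction to Arjevani et al. (2023).

**Remark 3.1.** Relative to Anonymous (2026), Theorem 3.1 enlarges the problem class and keeps the exponent. We have not optimized logarithms or condition numbers, and we do not claim that the product $m\epsilon^{-4}$ is optimal. Our lower bound does not apply to the narrower samplewise smooth class of that paper. Quadratic growth permits jumps of the selected set $S$, but it excludes jumps of $Y$ as $x$ varies.

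## A Proofs of Main Results

Assumptions 2.1–2.3 are in force in Appendices A.1–A.6.

### A.1 Counting details

Each request uses fresh samples and starts from a one-sample estimator.

- For a gradient, use the sample gradient.
- For a Hessian product with $v\ne0$, put $\tau=\rho/(3L)$ and use
$$\tau^{-1}\|v\|\big(\nabla g(x,y+\tau v/\|v\|;\eta,\xi)-\nabla g(x,y;\eta,\xi)\big).$$
Its bias is at most $\rho\|v\|/6$, and its variance is at most $\sigma^2\tau^{2\alpha-2}\|v\|^2$. For $v=0$, return $0$.
- For a value difference, use $\langle\nabla_2f(x,y+U(y'-y);\eta,\xi),y'-y\rangle$ with $U\sim\mathrm{Unif}[0,1]$, and likewise for $g$. This is unbiased, with variance at most $d^2(\sigma^2+L^2d^2)$.

By Chebyshev's inequality, an average of $\mathcal O(\rho^{-2})$, $\mathcal O(\rho^{2\alpha-4})$ or $\mathcal O((1+d)^4\rho^{-2})$ copies, respectively, is within one third of the allowed error with probability at least $3/4$.

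We then apply the median trick of Nemirovski & Yudin (1983). Take $\lceil8\log(1/\delta)\rceil$ independent averages. Return the one that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality, with probability at least $1-\delta$ more than half are within one third of the allowed error. In that event the chosen ball has radius at most two thirds of the allowed error and contains an accurate average. Hence the request is met.

Algorithm 1 makes at most $Q=\mathcal O(m\log^2(1/r))$ requests. We take $\delta=r^4/Q$. Step 1 uses $d=D$, and Step 4 uses

$$d=d_r:=D+2\kappa^{3/2}\sqrt{2b/\mu}+J+1=\mathcal O(\log(1/r)).$$

All batch sizes are therefore deterministic. A run is *accurate* if all its requests are met. Lemma A.7 shows that $d_r$ is a valid distance bound as long as all earlier requests are met. A union bound on the first failure then shows that, for every $(x,\xi)$, the run is accurate with probability at least $1-r^4$.

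### A.2 Useful lemmas

Fix $\xi$ and let $\mathcal M=\{(x,y):y\in Y(x)\}$. Versions of parts (a)–(c) below are known under the PL condition (Chen et al., 2024).

**Lemma A.1.**

(a) If $y\in Y(x)$, then $\operatorname{dist}(y,Y(x'))\le2\kappa\|x-x'\|$.

(b) On $\mathcal M$, the spectrum of $H$ lies in $\{0\}\cup[\mu,L]$, and $\nabla^2\bar g\,(0,Pv)=0$ for all $v$. Moreover, $\|w^\star\|\le\kappa$, $\|p\|\le L$ and $\|h\|\le2L\kappa$.

(c) The map $(h,p)$ is $6L\kappa^2$-Lipschitz on $\mathcal M$.

(d) For $z,z'\in\mathcal M$, we have $|\bar f(z')-\bar f(z)-\langle(h,p)(z),z'-z\rangle|\le L\kappa\|z'-z\|^2$.

(e) If $s\in Y(x)$, then $\operatorname{dist}(s-\beta p(s),Y(x))\le\frac\kappa2\beta^2\|p(s)\|^2$.

*Proof.* (a) Let $y'$ be a point of $Y(x')$ nearest to $y$. Quadratic growth and $\bar g(x,y')\ge\bar g(x,y)$ give

$$
\tfrac\mu2\|y-y'\|^2\le\bar g(x',y)-\bar g(x',y')-\bar g(x,y)+\bar g(x,y')\le L\|x-x'\|\|y-y'\|.
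$$

(b) At a minimizer, $0\preceq H\preceq LI$. Let $v$ be a unit eigenvector with eigenvalue $\lambda>0$. Assumption 2.2(ii) at $y+tv$ gives $\lambda^2t^2\ge\mu\lambda t^2-\mathcal O(t^3)$ as $t\downarrow0$. Hence $\lambda\ge\mu$.

For a unit vector $u$, part (a) gives $y_t\in Y(x+tu)$ with $\|y_t-y\|\le2\kappa t$. Then

$$0=\nabla_2\bar g(x+tu,y_t)=t\nabla^2_{21}\bar g\,u+H(y_t-y)+\mathcal O(t^2).$$

Apply $P$, divide by $t$ and let $t\downarrow0$. This gives $P\nabla^2_{21}\bar g=0$, so $\nabla^2_{12}\bar g\,P=0$. Also $HP=0$. The norm bounds follow from (2).

(c) For two points of $\mathcal M$, put $E=H'-H$. Expanding the right-hand side verifies the identity of Wedin (1973),

$$
H'^\dagger-H^\dagger=-H'^\dagger EH^\dagger+(H'^\dagger)^2EP+P'E(H^\dagger)^2 .
$$

Thus $H^\dagger$ is $3L/\mu^2$-Lipschitz, and $w^\star$ is $4\kappa^2$-Lipschitz. By (2), the Lipschitz constant of $(h,p)$ is at most $L+L\kappa+4L\kappa^2$.

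(d) The function $\bar f+\langle w^\star(z),\nabla_2\bar g\rangle$ equals $\bar f$ on $\mathcal M$. Its gradient is $2L\kappa$-Lipschitz and equals $(h,p)(z)$ at $z$.

(e) Let $y=s-\beta p(s)$. Since $\beta\|p\|\le\sqrt{b/L}$, we have $\bar g(y)-g^\star\le b$. Assumption 2.2(i)–(ii) then gives $\mu\operatorname{dist}(y,Y)\le\|\nabla_2\bar g(y)\|$. Since $Hp=0$, the last norm is at most $\frac L2\beta^2\|p\|^2$. ∎

**Lemma A.2.** Fix $x$. Let $s,s'\in Y$ and $p=p(s)$. If $\|s'-s+\beta p\|\le\frac\beta8\|p\|+t$ with $t\ge0$, then

$$\Delta(s')\le\Delta(s)-\tfrac\beta2\|p\|^2+2t^2/\beta.$$

Consequently, $p=0$ on $S$, and every $s\in Y$ satisfies

$$
\tfrac\beta2\|p(s)\|^2\le\Delta(s)\le L\kappa\operatorname{dist}(s,S)^2.\tag{4}
$$

*Proof.* Lemma A.1(d) gives

$$
\Delta(s')-\Delta(s)\le-\tfrac78\beta\|p\|^2+t\|p\|+L\kappa\big(\tfrac98\beta\|p\|+t\big)^2 .
$$

We have $t\|p\|\le\frac\beta4\|p\|^2+t^2/\beta$. Since $\beta L\kappa\le1/32$, the last term is at most $\frac\beta8\|p\|^2+t^2/\beta$. This proves the first claim.

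By Lemma A.1(e), a point $s'\in Y$ nearest to $s-\beta p$ satisfies the hypothesis with $t=0$. Since $\Delta(s')\ge0$, the left inequality of (4) follows, and hence $p=0$ on $S$. The right inequality is Lemma A.1(d) at a nearest point of $S$. ∎

**Lemma A.3.** Let $s\in Y$ satisfy either $\Delta(s)<\gamma$ or $\operatorname{dist}(s,S)+4\sqrt{\Delta(s)/\mu}\le R$. Then

$$\operatorname{dist}(s,S)\le4\sqrt{\Delta(s)/\mu}\le3\|p(s)\|/\mu.$$

*Proof.* Put $s_0=s$, and let $s_{k+1}\in Y$ be nearest to $s_k-\beta p(s_k)$. Write $\Delta_k$ and $p_k$ for the values at $s_k$. As in Lemma A.2,

$$\Delta_{k+1}\le\Delta_k-\tfrac\beta2\|p_k\|^2,\qquad\|s_{k+1}-s_k\|\le\tfrac98\beta\|p_k\|.$$

Suppose that $\operatorname{dist}(s_k,S)\le R$ and $\Delta_k>0$. Assumption 2.2(iii) gives $\Delta_{k+1}\le(1-\beta\mu)\Delta_k$ and

$$
\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\frac{\beta\|p_k\|^2}{4\sqrt{\Delta_k}}\ge\frac{\sqrt{2\mu}}4\beta\|p_k\|\ge\frac{\sqrt\mu}4\|s_{k+1}-s_k\|.\tag{5}
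$$

All $s_k$ stay within $R$ of $S$. In the first case this holds because $\Delta_k<\gamma$. In the second it follows by induction, summing (5). The sequence therefore has length at most $4\sqrt{\Delta_0/\mu}$ and converges to a point of $S$. The last inequality of the lemma follows from Assumption 2.2(iii) at $s$. ∎

### A.3 The smoothness of $F$

**Lemma A.4.** For each $x$ and almost every $\xi$, the map $h(x,\cdot;\xi)$ has a constant value $h^\star(x;\xi)$ on $S(x;\xi)$. With $\ell_F=2(57^2L\kappa^9+30\Lambda L^2\kappa^2)$, we have

$$
|F(x+u)-F(x)-\langle\mathbb E_\xi h^\star(x;\xi),u\rangle|\le\tfrac{\ell_F}2\|u\|^2\quad\text{for all }u.\tag{6}
$$

In particular, $\nabla F(x)=\mathbb E_\xi h^\star(x;\xi)$.

*Proof.* Let $y\in S(x)$, $z=(x,y)$ and $u\ne0$. Lemma A.1(a) gives $z'=(x+u,y')\in\mathcal M$ with $\|z'-z\|\le3\kappa\|u\|$. Hence

$$\phi(x+u)\le\bar f(z')\le\phi(x)+3L\kappa\|u\|.$$

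By symmetry, $\phi(\cdot;\xi)$ is $3L\kappa$-Lipschitz. It follows that $\bar f(z')-\phi(x+u)\le6L\kappa\|u\|$. Since $p(z)=0$, Lemma A.1(c) also gives $\|p(z')\|\le18L\kappa^3\|u\|$.

Let $\mathcal E_u=\{\xi:\gamma(x+u;\xi)>6L\kappa\|u\|\}$. The margin condition gives $\mathbb P(\mathcal E_u^c)\le6\Lambda L\kappa\|u\|$. On $\mathcal E_u$, Lemma A.3 applies at $z'$. It yields $y''\in S(x+u)$ with $\|(x+u,y'')-z\|\le57\kappa^4\|u\|$. By Lemma A.1(d),

$$
|\phi(x+u)-\phi(x)-\langle h(x,y),u\rangle|\le57^2L\kappa^9\|u\|^2\quad\text{for all }y\in S(x),\ \xi\in\mathcal E_u.\tag{7}
$$

Take $u=2^{-k}e_i$, where $e_i$ is a coordinate vector. By the Borel–Cantelli lemma, almost every $\xi$ lies in $\mathcal E_u$ for all $i$ and all large $k$. For such $\xi$, (7) expresses each coordinate of $h(x,y)$ as a limit of difference quotients of $\phi$. Thus $h(x,y)$ is independent of $y\in S(x)$ and measurable in $\xi$.

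Outside $\mathcal E_u$, the left-hand side of (7) is at most $5L\kappa\|u\|$. Taking expectations proves (6). ∎

### A.4 The convergence rate of the inner loops

In this subsection $(x,\xi)$ is fixed, $r\le\bar r$, and all requests made so far are assumed to be met.

**Lemma A.5.** Let $\bar g(z)-g^\star\le b$ and $t\le r$. Then $y=\mathrm{Restore}(z,t)$ satisfies $\operatorname{dist}(y,Y)\le t$. Any point $s\in Y$ nearest to $y$ satisfies

$$\|s-z\|\le2\kappa^{3/2}\operatorname{dist}(z,Y)+2t.$$

*Proof.* Let $z_i$ be the iterates, $\Gamma_i=\bar g(z_i)-g^\star$, and $\rho=\mu t/(2n)$. If $\Gamma_i\le b$, smoothness and Assumption 2.2(ii) give

$$
\Gamma_{i+1}\le\Gamma_i-\frac{\|\nabla_2\bar g(z_i)\|^2}{2L}+\frac{\rho^2}{2L}\le(1-\kappa^{-1})\Gamma_i+\frac{\rho^2}{2L}.
$$

By (3), $\rho^2\le2\mu b$, so $\Gamma_i\le b$ for all $i$. Unrolling the recursion and using quadratic growth,

$$
\operatorname{dist}(z_i,Y)\le(1-\kappa^{-1})^{i/2}\sqrt{2\Gamma_0/\mu}+\rho/\mu .
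$$

For $i=n$, each term is at most $t/2$. Next, $\sqrt{2\Gamma_0/\mu}\le\sqrt\kappa\operatorname{dist}(z,Y)$ and $\|z_{i+1}-z_i\|\le\operatorname{dist}(z_i,Y)+\rho/L$. Summing over $i$ gives $\|y-z\|\le2\kappa^{3/2}\operatorname{dist}(z,Y)+t$. Finally, $\|s-y\|\le t$. ∎

**Lemma A.6.** If $s\in Y$ and $\|y-s\|\le r$, then $\mathrm{Adjoint}(y,r)$ is within $32L\kappa^3r$ of $(h,p)(s)$.

*Proof.* Evaluate $H$, $P$ and $w^\star$ at $s$. Put $\Psi(w)=\nabla\bar f(s)+\nabla^2\bar g(s)(0,w)$, and let $\Psi_2$ be its $y$-block. Then $\Psi(w^\star)=(h,p)(s)$ and $H\Psi_2(w)=H^2(w-w^\star)$.

Relative to the corresponding quantity at $s$, a gradient request has error at most $2Lr$. A product with $v$ has error at most $2Lr\|v\|$. So if $\|w_i\|\le3\kappa$, then

$$\|(\tilde h_i,\tilde p_i)-\Psi(w_i)\|\le8L\kappa r,\qquad\|\tilde p_i\|\le6L\kappa.$$

It follows that

$$
w_{i+1}-w^\star=(\mathrm{Id}-H^2/L^2)(w_i-w^\star)+e_i,\qquad\|e_i\|\le20\kappa r.
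$$

The matrix has norm at most one. By induction and (3), $\|w_i-w^\star\|\le\kappa+20\kappa ri\le2\kappa$ for $i\le I$. This justifies the bound $\|w_i\|\le3\kappa$.

On the range of $H$, the matrix contracts by the factor $1-\kappa^{-2}$. Therefore

$$\|(\mathrm{Id}-P)(w_I-w^\star)\|\le\kappa r+20\kappa^3r.$$

By Lemma A.1(b), the kernel component of $w$ does not affect $\Psi(w)$. The total error is thus at most $21L\kappa^3r+8L\kappa r$. ∎

Let $i^\star$ be an index provided by Assumption 2.3. For each $i$ that survives Step 1, let $\hat s_i\in Y$ be nearest to $\hat y_i$.

**Lemma A.7.**

(a) The index $i^\star$ is a finalist, and $\Delta(\hat s_{i^\star})\le c_1r^2$.

(b) Suppose that $h^\star(x;\xi)$ is defined. If $i=i^\star$, or if $i$ is a finalist with $\Delta(\hat s_i)<\gamma$, then $\|\hat h_i-h^\star\|\le c_3r$.

(c) In round $t$ of Step 4, the distance bound $d_r$ is valid, and each finalist satisfies $|v_i-\bar f(\hat s_i)+\bar f(y^1)|\le c_4t$.

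*Proof.* **Screening.** We have $\bar g(y^{i^\star})-g^\star\le L\varrho^2/2\le b/4$. Thus $u_{i^\star}\le\min_ju_j+b/4+b/8$, and $i^\star$ survives. Every survivor has lower-level gap at most $b/4+b/2+b/8\le b$. So Lemma A.5 applies to it.

**One descent step.** Fix a survivor. Let $y_0,\dots,y_J$ be its iterates in Step 2, and let $s_j\in Y$ be nearest to $y_j$, with $s_J=\hat s_i$. Write $p_j=p(s_j)$ and $\Delta_j=\Delta(s_j)$.

Suppose that $\|y_j-s_j\|\le r$, as holds for $j=0$. By Lemma A.6, the point $z=y_j-\beta\hat p$ is within $2r$ of $s_j-\beta p_j$. Then $\|z-s_j\|\le2r+\beta L\le\sqrt{2b/L}$, so $\bar g(z)-g^\star\le b$. Lemma A.1(e) gives $\operatorname{dist}(z,Y)\le2r+\frac\kappa2\beta^2\|p_j\|^2$. Lemma A.5 now yields $\|y_{j+1}-s_{j+1}\|\le r$ and

$$
\|s_{j+1}-s_j+\beta p_j\|\le\kappa^{5/2}\beta^2\|p_j\|^2+(4\kappa^{3/2}+4)r\le\tfrac\beta8\|p_j\|+8\kappa^{3/2}r.\tag{8}
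$$

By Lemma A.2,

$$
\Delta_{j+1}\le\Delta_j-\tfrac\beta2\|p_j\|^2+128\kappa^3r^2/\beta.\tag{9}
$$

**Part (a).** For the index $i^\star$, we show by induction that $\operatorname{dist}(s_j,S)\le R/2$ and $\Delta_j\le\bar\Delta$. Lemma A.5 gives $\operatorname{dist}(s_0,S)\le4\kappa^{3/2}\varrho\le R/(16\kappa)$. Then (4) gives $\Delta_0\le\bar\Delta$.

Assume the claim at $j$. Since $4\sqrt{\bar\Delta/\mu}=R/4$, Lemma A.3 applies and gives $\operatorname{dist}(s_j,S)\le R/4$. By (8), (4) and (3),

$$\|s_{j+1}-s_j\|\le\tfrac98\sqrt{2\beta\bar\Delta}+8\kappa^{3/2}r\le R/4.$$

By (9), Assumption 2.2(iii) and (3),

$$\Delta_{j+1}\le(1-\beta\mu)\Delta_j+128\kappa^3r^2/\beta\le\bar\Delta.$$

This completes the induction. Since $(1-\beta\mu)^J\le r^2$, the same recursion gives $\Delta_J\le c_1r^2$. By (4) and Lemma A.6, $\|\hat p_{i^\star}\|\le c_2r$.

**Part (b).** By Lemma A.6, every finalist has $\|p(\hat s_i)\|\le2c_2r$. In both cases of (b), Lemma A.3 applies and gives $\operatorname{dist}(\hat s_i,S)\le6c_2r/\mu$. Lemmas A.1(c) and A.6 then bound $\|\hat h_i-h^\star\|$ by $(36\kappa^3c_2+32L\kappa^3)r=c_3r$.

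**Part (c).** Let $y'=\mathrm{Restore}(\hat y_i,t)$, and let $s'\in Y$ be nearest to $y'$. Lemma A.5 applies because $Lr^2/2\le b$. It gives $\|y'-s'\|\le t$ and $\|s'-\hat s_i\|\le5\kappa^{3/2}r$.

We have $\|s_0-y^i\|\le2\kappa^{3/2}\sqrt{2b/\mu}+2r$. By (8) and (3), each step satisfies $\|s_{j+1}-s_j\|\le1$. Also $2r+5\kappa^{3/2}r+t\le1$. Hence $\|y'-y^1\|\le d_r$.

Finally, Lemma A.1(d) gives

$$
|\bar f(s')-\bar f(\hat s_i)|\le(10\kappa^{3/2}c_2+25L\kappa^4)r^2.\tag{10}
$$

Add $|\bar f(y')-\bar f(s')|\le Lt$ and the request error $t$, and use $r^2\le t$. ∎

Inequality (10) explains Step 3. Finalists are located only to accuracy $r$. Because they are nearly critical along $Y$, their values can still be compared to accuracy $r^2$.

### A.5 Proof of Lemma 3.1

Consider an accurate run, for a context at which $h^\star$ is defined. In round $t$, Lemma A.7(a) and (c) give, for every finalist $j$,

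$$v_{i^\star}-v_j\le c_1r^2+2c_4t\le3c_4t.$$

So $i^\star$ is a leader in every round. Suppose the algorithm stops in Step 4. The chosen $\hat h_i$ is within $2c_3r$ of $\hat h_{i^\star}$, and hence within $3c_3r$ of $h^\star$. The projection does not increase this error, because $\|h^\star\|\le2L\kappa$.

Every leader $i$ satisfies $v_i\le v_{i^\star}+3c_4t$. Therefore

$$\Delta(\hat s_i)\le c_1r^2+5c_4t\le6c_4t.$$

If $\gamma>6c_4t$, Lemma A.7(b) places all the leaders' vectors within $c_3r$ of $h^\star$, and the algorithm stops in this round. Two conclusions follow for accurate runs.

- A round with $t<r$ is reached only if $\gamma\le12c_4t$.
- Step 5 is reached only if $\gamma\le12c_4r^2$, because the last round has $t<2r^2$.

**Error.** On every run, $\|G-h^\star\|\le4L\kappa$. The margin condition and Appendix A.1 give

$$
\mathbb E\|G-h^\star\|^2\le9c_3^2r^2+16L^2\kappa^2(12\Lambda c_4r^2+r^4).
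$$

We may thus take $c_5=9c_3^2+16L^2\kappa^2(12\Lambda c_4+1)$.

**Cost.** Steps 1–3 and the round $t=r$ cost $\widetilde{\mathcal O}(mr^{-(4-2\alpha)})$. A later round requests no Hessian products, so it costs $\widetilde{\mathcal O}(mt^{-2})$. It is reached with probability at most $12\Lambda c_4t+r^4$. Summing over $t=2^{-k}r\ge r^2$, the later rounds have expected cost

$$
\widetilde{\mathcal O}\Big(m\sum_t(t^{-1}+r^4t^{-2})\Big)=\widetilde{\mathcal O}(mr^{-2}).\qquad∎
$$

### A.6 Proof of Theorem 3.1

Choose

$$
N=\min\{n\ge1:c_5r_n^2\le\epsilon^2/3\},\quad V=8L^2\kappa^2+7c_5N,\quad a=\frac{\epsilon^2}{3\ell_FV},\quad K=\Big\lceil\frac{6\Delta_F}{a\epsilon^2}\Big\rceil.\tag{11}
$$

Then $2^N=\mathcal O(1/\epsilon)$ and $K=\mathcal O(\epsilon^{-4}\log(1/\epsilon))$.

Condition on the history before iteration $k$, and let $W=G_0+\pi_\nu^{-1}(G_\nu-G_{\nu-1})$. Telescoping gives $\mathbb EW=\mathbb EG_N$. By Lemmas 3.1 and A.4,

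$$\|\mathbb EW-\nabla F(x_k)\|^2\le c_5r_N^2\le\epsilon^2/3.$$

Lemma 3.1 also gives $\mathbb E\|G_n-G_{n-1}\|^2\le10c_5r_n^2$. Since $\pi_n\ge3\cdot4^{-n}$,

$$
\mathbb E\|W\|^2\le8L^2\kappa^2+2\sum_{n=1}^N10c_5r_n^2/\pi_n\le V .
$$

Apply (6) with $u=-aW$, and use $-\langle v,v'\rangle\le-\frac12\|v\|^2+\frac12\|v-v'\|^2$. This gives

$$
\mathbb EF(x_{k+1})\le F(x_k)-\frac a2\|\nabla F(x_k)\|^2+\frac{a\epsilon^2}6+\frac{\ell_Fa^2V}2 .
$$

Taking total expectations and summing over $k$,

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x_k)\|^2\le\frac{2\Delta_F}{aK}+\frac{\epsilon^2}3+\ell_FaV\le\epsilon^2 .
$$

The context $\xi_k$ is independent of $(x_k,\nu)$, and $\pi_n\le4^{1-n}$. By Lemma 3.1, one iteration has expected cost

$$\widetilde{\mathcal O}\Big(m\sum_{n=1}^N4^{-n}2^{(4-2\alpha)n}\Big)=\widetilde{\mathcal O}\big(m\epsilon^{-(2-2\alpha)}\big).$$

Multiplying by $K$ proves the bound.

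For the pessimistic problem, $-F$ has the form (1) with $-\bar f$ in place of $\bar f$. Lemmas 3.1 and A.4 do not use Assumption 2.1(iv), and (6) is two-sided. We run Algorithm 1 on $-\bar f$, negate its output, and repeat the argument. ∎

### A.7 Proof of Proposition 2.1

Strong convexity, and more generally the global PL inequality, gives Assumption 2.2(ii) for every $b$. It also gives quadratic growth (Karimi et al., 2016, Theorem 2).

In case (a), $Y$ is a singleton. In case (b), take $y,y'\in Y$. The PL inequality for $\bar g+\tau\bar f$ at $y$ gives

$$\tau(\bar f(y)-\bar f(y'))\le\tau^2L^2/(2\mu).$$

Letting $\tau\downarrow0$ shows that $\bar f$ is constant on $Y$. In both cases $S=Y$, so items (iii) and (iv) hold for every $R$, with $\gamma=\infty$. A point with gap at most $b_0$ is within $\sqrt{2b_0/\mu}$ of $S$. We choose $b$ and $R$ so that $\varrho$ is at least this distance.

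For case (c), we quantify the local equivalence of quadratic growth and the PL inequality (Rebjock & Boumal, 2025). Suppose that $0<\Gamma:=\bar g(y)-g^\star\le\mu/(8\kappa^2)$. Let $s\in Y$ be nearest to $y$, and put $v=y-s$. Then $\|v\|^2\le2\Gamma/\mu$ and $L\|v\|\le\mu/2$. Taylor expansions of $\nabla_2\bar g$ and $\bar g$ at $s$ give

$$
\langle\nabla_2\bar g(y),v\rangle\ge v^\top Hv-\tfrac L2\|v\|^3\ge2\Gamma-\tfrac56L\|v\|^3\ge\Gamma .
$$

Hence $\|\nabla_2\bar g(y)\|^2\ge\mu\Gamma/2$, which is item (ii) with constant $\mu/4$. For the starting points, take a maximal $\varrho$-separated subset of the given ball. It is a $\varrho$-net, and a volume comparison bounds its size by $(1+D/\varrho)^{d_y}$. ∎

### A.8 Proof of Proposition 3.1

Both constructions use a single context.

**The term $\epsilon^{-4}$.** We use the following from Arjevani et al. (2023, Theorem 3 and its proof). For $L',\Delta',\sigma>0$ and small $\epsilon'$, there is a random $L'$-smooth function $\Phi$ with $\Phi(0)-\inf\Phi\le\Delta'$, and an unbiased gradient oracle of variance at most $\sigma^2$, with two properties.

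- For any randomized algorithm querying two points per sample, with probability at least $1/2$ all queries in the first $cL'\Delta'\sigma^2\epsilon'^{-4}$ rounds have $\|\nabla\Phi\|\ge\epsilon'$.
- $\Phi=\Phi_0+\frac\lambda2\|x\|^2$, where $\lambda\in(0,L']$ is known and $\|\nabla\Phi_0\|\le B:=C\sqrt{L'\Delta'}$.

Here $c$ and $C$ are numerical constants.

To obtain a bounded gradient, replace the quadratic by the Huber function that agrees with it on $\{\lambda\|x\|\le2B\}$ and has gradient norm $2B$ outside. Call the result $\tilde\Phi$. It is $3B$-Lipschitz and $3L'$-smooth, and its oracle can be simulated from that of $\Phi$. Outside the ball, its radial derivative is at least $B$. Hence $\tilde\Phi(0)-\inf\tilde\Phi\le\Delta'$, and $\nabla\tilde\Phi=\nabla\Phi$ wherever $\|\nabla\tilde\Phi\|<B$.

Take $\bar f=\tilde\Phi(x)$, $g=\frac\mu2\|y\|^2$, $x_1=0$, and all starting points equal to $0$. For small constants $L'$ and $\Delta'$, our assumptions hold. Suppose an algorithm has expected cost at most $T$. By Markov's inequality, with probability at least $1-\frac18-\frac1{16}>\frac12$ it stops within $8T$ calls at a point of gradient norm below $4\epsilon$. Treat this output as one more query, and set $\epsilon'=4\epsilon\le B$. This forces $T=\Omega(\epsilon^{-4})$.

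**The term $m$.** Let $2^{d_y}\ge m$. By a volume comparison, the ball of radius $4$ contains points $y^1,\dots,y^m$ with mutual distances at least $2$. Use exact gradients and set

$$
g\equiv0,\qquad f(x,y)=-A(x)\big(1-\|y-y^i\|^2\big)_+^2,\qquad A\in\{2+\sin,\ 2+\cos\}.
$$

Then $Y=\mathbb R^{d_y}$, $S=\{y^i\}$ and $F=-A$. For $u=\|y-y^i\|^2\le1/4$, we have $\Delta\le2Au$ and $\|p\|^2\ge9A^2u$. So the assumptions hold with $\mu=1$, $R=1/2$, $\gamma\ge7/16$, and a numerical $L$.

Suppose the expected cost is at most $m/64$ on every such instance, and let $\epsilon<1/4$. Run the algorithm on $f\equiv0$ for at most $m/8$ calls. This run visits at most $m/4$ of the disjoint open unit balls around the points $y^i$. For uniformly random $i$, it therefore agrees with the true run over these calls with probability at least $3/4$.

By Markov's inequality, for each choice of $A$, the run on $f\equiv0$ outputs a point with $|A'(\hat x)|<1/\sqrt2$ with probability at least $1-\frac14-\frac18-2\epsilon^2>\frac12$. The two events are disjoint because $\sin^2+\cos^2=1$, which is a contradiction. Taking $m=2^{d_y}$ proves the last statement of the proposition. ∎
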